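# The Complexity of Constrained Output Path Following for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear plant with convex constraints, tracking a trajectory is a convex problem, whereas following a curve with adjustable timing is not. We determine how much harder it is. Fix a regular $C^2$ path that is not straight, a horizon, and a strictly feasible timing law made of $r$ integrators with a bounded input. As the tolerance $\varepsilon$ tends to zero, the least number of convex sets that cover the exact motions and contain only $\varepsilon$-accurate ones is $\exp\Theta(\varepsilon^{-1/(2r)})$. For $r=1$ we find the exact constant in the exponent. For efficiently computable paths and polyhedral constraints, a number of linear programs of this order decides whether a linear plant can follow the path, up to the tolerance and a small constraint margin. Each program has size polynomial in $1/\varepsilon$ and in the size, magnitude and transient growth of the plant data. The problem is NP-hard for every such path. Under the Exponential Time Hypothesis, no algorithm improves the order of the exponent.

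## I. Introduction

A tracking controller is told where to be at every instant. A path-following controller is given only a curve and chooses the timing itself. This freedom can remove performance limits that non-minimum-phase zeros impose on tracking [2], though not for every path [3]. It also has a computational price, because it destroys convexity even when the plant is linear.

Faulwasser and Findeisen [1] handle constraints by predictive control. They generate the path parameter with a chain of integrators and optimize its bounded virtual input together with the plant input. Their convergence theorems presuppose that this optimal control problem is initially feasible and is solved to optimality. They also raise, and set aside, the question of necessary or sufficient conditions for a path to be followable.

Answers are known under structural assumptions. There are sufficient conditions for paths in a flat output space [4], and efficient exact formulations for rigid robots [5], [6]. Otherwise it is common to linearize the path about a guessed timing [7], which is a local method. Run-time bounds exist for general global optimization in function spaces [8]. Hardness results in linear control concern other questions, such as stability and invariance [9]–[11]. To our knowledge, the cost of free timing has not been determined.

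This paper determines it for linear plants, asymptotically in the tolerance $\varepsilon$. The results hold for each fixed, non-straight, regular $C^2$ path and each strictly feasible timing law of order $r$.

- The path-following requirement splits into $\exp\Theta(\varepsilon^{-1/(2r)})$ convex pieces, and no fewer. For $r=1$ the constant is an explicit entropy integral (Theorem 1).
- If the path is efficiently computable, this gives a followability test by linear programs. It is necessary and sufficient up to the tolerance and a constraint margin, and it assumes nothing about flatness, relative degree or zeros (Theorem 2).
- For the same paths the problem is NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor among all algorithms (Theorem 3). If the path does not intersect itself, this remains true for stable minimum-phase plants that start at rest and can hold every point of the path (Theorem 4).

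Several ingredients are borrowed. Subdividing only the nonconvex variables, at resolution $\sqrt\varepsilon$, appears in [12]. The corridor constructions adapt the entropy estimates of Kolmogorov and Tikhomirov [13]. The square root of curvature is familiar from polygonal approximation [14]. The midpoint obstruction is that of [15], and the last reduction is modeled on disjunctive temporal constraints [16].

Section II states the problems and Section III gives the convex decomposition. Sections IV and V contain the algorithm and the lower bounds. Section VI treats a circular path.

### Notation

The Euclidean norm is $\|\cdot\|$, the length of an interval $I$ is $|I|$, and $\nabla a_k=a_k-a_{k-1}$. The binary entropy is $H(f)=-f\ln f-(1-f)\ln(1-f)$. Implied constants may depend on the path, the timing law and parameters declared fixed, but not on the plant or on $\varepsilon$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$.

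## II. Path-Following Problems

Consider the constrained plant
$$\dot x=Ax+Bu,\qquad y=Cx\in\mathbb R^{n_y},\qquad x(0)=x_0,\tag{1}$$
$$u(t)\in\mathcal U,\quad x(t)\in\mathcal X\quad(0\le t\le T),\qquad x(T)\in\mathcal E.\tag{2}$$

The path is a $C^2$ curve $p:[0,1]\to\mathbb R^{n_y}$, parametrized by arc length, with $p(0)=0$. Unit length and the starting point are normalizations. The curvature is $\kappa=\|p''\|$, with maximum $\bar\kappa$. We call the path *curved* if $\bar\kappa>0$ and *straight* otherwise. Self-intersections are allowed.

As in [1], the path parameter obeys a timing law with state $z=(\theta,\dot\theta,\dots,\theta^{(r-1)})$:
$$\theta^{(r)}=v\in[v_-,v_+],\qquad\dot\theta\ge0,\qquad z(0)=0,\qquad z(T)=(1,0,\dots,0).\tag{3}$$
Its solutions, the *timings*, form a convex set $\mathcal T$. Their speeds are bounded by a rational constant $\Lambda$.

For $r=1$ we take $v_-\ge0$. A narrow band $[v_-,v_+]$ is then an approximate velocity assignment. The choice $v_-=0$ leaves the timing free for every plant whose output speed cannot exceed $v_+$.

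**Assumption 1 (Strictly feasible timing law).** *The numbers $T,v_-,v_+$ are rational. For some $\eta>0$, the set $\mathcal T$ contains a polynomial $\theta^\circ$ with rational coefficients whose $r$th derivative lies in $[v_-+\eta,v_+-\eta]$ on $[0,T]$.*

For $r=1$ this means $v_-<1/T<v_+$. For $r\ge2$ it implies $v_-+\eta\le0\le v_+-\eta$, and it holds whenever $v_-<0<v_+$ and $T$ is large.

**Assumption 2 (Computable path).** *At rational points, $p$, $p'$ and $p''$ can be evaluated to accuracy $1/n$ in time polynomial in $n$ and the bit length of the point.*

The outputs that follow the path with tolerance $\varepsilon\ge0$ form the set
$$\mathcal Y_\varepsilon=\big\{y\in C([0,T];\mathbb R^{n_y})\ \big|\ \exists\,\theta\in\mathcal T\ \ \forall t:\ \|y(t)-p(\theta(t))\|\le\varepsilon\big\}.$$

**Problem 1 (Convex decomposition).** *Find the least number $\nu(\varepsilon)$ of convex subsets of $\mathcal Y_\varepsilon$ that cover $\mathcal Y_0$.*

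For the algorithmic problem, the path and the timing law are fixed. An *instance* consists of rational data $A,B,C,x_0,\varepsilon>0$, a rational polytope $\mathcal U$, and rational polyhedra $\mathcal X,\mathcal E$. All three sets are given by inequalities. The instance comes with an integer *size* $N$, written in unary, which bounds:

- the bit length of the data and $1/\varepsilon$;
- the norms of $A,B,C,x_0$, of the constraint normals, and of all $u\in\mathcal U$;
- the norm of $e^{At}$ for $0\le t\le T$.

An input is *admissible* if (2) holds. It is *strictly admissible* if, in addition, the inequalities of $\mathcal X$ and $\mathcal E$ hold with slack $1/N$.

**Problem 2 (Path followability).** *Given an instance, either return an admissible input with output in $\mathcal Y_\varepsilon$, or report correctly that no strictly admissible input has its output in $\mathcal Y_0$.*

## III. Convex Decomposition of Path Following

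For $r=1$ put $w=v_+-v_-$ and define
$$S(v)=w\,H\Big(\frac{v-v_-}{w}\Big),\qquad \Gamma=\sup_{\theta\in\mathcal T}\int_0^T\sqrt{\kappa(\theta(t))}\;S(\dot\theta(t))\,dt.\tag{4}$$
The timing $\theta=t/T$ shows that $\Gamma>0$ for every curved path.

**Theorem 1 (Number of convex pieces).** *Let Assumption 1 hold. For a straight path, $\nu(\varepsilon)=1$. For a curved path,*
$$\ln\nu(\varepsilon)=\Theta\big(\varepsilon^{-1/(2r)}\big)\qquad(\varepsilon\to0),$$
*and if $r=1$, then*
$$\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,\ln\nu(\varepsilon)=\Gamma.$$

For a straight path $\mathcal Y_0$ is itself convex. In the rest of this section the path is curved.

### A. Covering by Corridors

A *corridor* $I$ assigns to each time a closed interval $I(t)$, always understood as intersected with $[0,1]$. It *contains* a timing if $\theta(t)\in I(t)$ for all $t$. It is *$\varepsilon$-thin* if $|I(t)|^2\kappa(s)\le8\varepsilon$ for all $t$ and all $s\in I(t)$.

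Let $\mathcal H_I(t)$ be the convex hull of $\{(s,p(s))\mid s\in I(t)\}$. For an $\varepsilon$-thin corridor,
$$(\theta,\hat y)\in\mathcal H_I(t)\quad\Longrightarrow\quad\|\hat y-p(\theta)\|\le\varepsilon.\tag{5}$$
Indeed, $\theta$ and $\hat y$ are the means of $s$ and $p(s)$ under a probability distribution on $I(t)$. Expanding about $\theta$ bounds the error by $\frac12\max_{I(t)}\kappa$ times the variance of $s$. That variance is at most $|I(t)|^2/4$.

**Lemma 1 (Corridor families).** *For small $\varepsilon$ there is a family of $\varepsilon$-thin corridors such that every timing is contained in one of them. Its cardinality is at most*

*i) $\exp O(\varepsilon^{-1/(2r)})$ for any $r$;*

*ii) $\exp\big((\Gamma+\gamma)/\sqrt{8\varepsilon}\big)$ for $r=1$ and any fixed $\gamma>0$.*

*The family can be listed in time polynomial in $1/\varepsilon$ per corridor. Bound i) holds with the same constant if $z(0)$ is any given vector and the condition on $z(T)$ is replaced by $0\le\theta\le1$.*

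*Proof.* Step 1 (General order): Let $\bar v=\max|v_\pm|$ and $\tau=T/n$. Extend $\theta$ to negative times by its Taylor polynomial of degree $r-1$ at zero.

The integers $m_k=\lfloor\theta(k\tau)/\tau^r\rfloor$ are determined by $z(0)$ for $k\le0$. They satisfy $|\nabla^rm_k|\le\bar v+2^r$ for $1\le k\le n$. There are $\exp O(n)$ such sequences.

On $[(k-1)\tau,k\tau]$, take the polynomial of degree less than $r$ with value $m_j\tau^r$ at $j\tau$ for $k-r<j\le k$. By the interpolation error formula, it differs from $\theta$ by at most $c_0\tau^r$, where $c_0$ depends only on $r$ and $\bar v$. The corridor of this radius is $\varepsilon$-thin for some $n=O(\varepsilon^{-1/(2r)})$. This proves i).

Step 2 (Coarse labels for $r=1$): Cut $[0,T]$ into $Q$ equal cells $[t_{q-1},t_q]$. Choose $Q$ so that $\sqrt\kappa$ varies by at most $\gamma$ over distances up to $2v_+T/Q$. Then fix a small rational $\rho\in(0,v_+T/(2Q)]$.

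Label a timing by the numbers $\sigma_q=\rho\lfloor\theta(t_q)/\rho\rfloor$. The set of labels is finite and independent of $\varepsilon$. By linear interpolation, each label that occurs is carried by a timing $\theta^*$ that is linear on every cell. Write its slopes as $v_q=v_-+f_qw$.

For each label, choose rational $k_q$ with $\gamma\le k_q-\sqrt{\kappa(\sigma_{q-1})}\le2\gamma$. Divide cell $q$ into
$$n_q=\Big\lceil\frac{wk_qT}{Q\sqrt{8\varepsilon}}\Big\rceil$$
steps of length $\tau_q$. Put $d_q=w\tau_q\le\sqrt{8\varepsilon}/k_q$. For small $\varepsilon$ we have $d_q\le\rho$.

Step 3 (One bit per step): On cell $q$, use all corridors $[a(t),a(t)+d_q]$ with the following properties:

- the function $a$ starts at a multiple of $d_q$ and has slope $v_-$ or $v_+$ on each step;
- at the two ends of the cell it is within $\rho$ of $\sigma_{q-1}$ and $\sigma_q$, respectively.

Such a corridor stays within $2v_+T/Q$ of $\sigma_{q-1}$. There $\sqrt\kappa\le k_q$, so the corridor is $\varepsilon$-thin.

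Every timing with the given label lies in one of these corridors. To see this, suppose $\theta(t)\in[a,a+d_q]$ at the start of a step, and put $\delta(s)=\theta(t+s)-a-v_-s$. This function is nondecreasing.

If $\delta(\tau_q)\le d_q$, then $\delta$ stays in $[0,d_q]$ and the slope $v_-$ works. Otherwise $\delta(s)-ws$ is nonincreasing from $\delta(0)\le d_q$ to $\delta(\tau_q)-d_q>0$, and the slope $v_+$ works. The end conditions hold because $d_q\le\rho$.

Step 4 (Counting): If $m$ steps have slope $v_+$, the end conditions give $|m/n_q-f_q|\le4\rho Q/(wT)$. Take $\rho$ so small that this implies $H(m/n_q)\le H(f_q)+\gamma$.

We have $\binom nm\le e^{nH(m/n)}$. The choices of label, starting values and counts $m$ contribute only a factor polynomial in $1/\varepsilon$. Hence $\sqrt{8\varepsilon}$ times the logarithm of the cardinality is at most
$$\max_{\text{labels}}\ \frac TQ\sum_qk_q\big(S(v_q)+w\gamma\big)+o(1).$$
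On cell $q$ we have $k_q\le\sqrt{\kappa(\theta^*(t))}+3\gamma$. The bound is therefore at most $\Gamma+O(\gamma)$, and rescaling $\gamma$ proves ii).

Both constructions are explicit and use only finitely many fixed rational parameters. This gives the claim on listing. ∎

### B. Timings That Cannot Share a Convex Set

Put $\rho_0=1/\bar\kappa$. Taylor's formula gives
$$\|p(a)-p(b)\|\ge|a-b|/2\qquad\text{if }|a-b|\le\rho_0.\tag{6}$$
Now let $\vartheta,\theta$ be continuous and agree at $t=0$, and suppose $\|p(\vartheta)-p(\theta)\|<\rho_0/2$ on $[0,t_1]$. Then $|\vartheta-\theta|$ cannot reach $\rho_0$, so
$$|\vartheta-\theta|\le2\|p(\vartheta)-p(\theta)\|\qquad\text{on }[0,t_1].\tag{7}$$

**Lemma 2 (Separation).** *Fix $D,\gamma>0$ and let $\varepsilon$ be small. Let $\theta_1,\theta_2\in\mathcal T$ have mean $\bar\theta$ and difference $\Delta$. Suppose that, for some $t_1$,*
$$|\Delta|\le D\sqrt\varepsilon\ \text{ on }[0,t_1],\qquad\kappa(\bar\theta(t_1))\,\Delta(t_1)^2\ge8(1+\gamma)\varepsilon.$$
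*Then $\bar y=\frac12(p\circ\theta_1+p\circ\theta_2)$ does not belong to $\mathcal Y_\varepsilon$.*

*Proof.* Uniformly on $[0,t_1]$,
$$\bar y=p(\bar\theta)+\tfrac18\Delta^2p''(\bar\theta)+o(\varepsilon).$$
Suppose $\|\bar y-p(\vartheta)\|\le\varepsilon$ for a timing $\vartheta$. Then (7) gives $\vartheta-\bar\theta=O(\varepsilon)$ on $[0,t_1]$.

Let $\mathbf n=p''/\kappa$ be the unit normal at $\bar\theta(t_1)$. It is orthogonal to the tangent, so $\mathbf n^\top(p(\vartheta)-p(\bar\theta))=O(\varepsilon^2)$ at $t_1$. Thus $\mathbf n^\top(\bar y-p(\vartheta))\ge(1+\gamma)\varepsilon-o(\varepsilon)$ at $t_1$, a contradiction. ∎

We will use the following family several times. Let $J\subset(0,T)$ be a compact interval of positive length on which $\dot\theta^\circ\ge v_0>0$. Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and support in $(-\frac12,\frac12)$.

For small $d>0$, take a rational $\tau\in[c_1d^{1/r},2c_1d^{1/r}]$, where $c_1$ is a large constant. Choose rational times $t_0<\dots<t_n$ spaced by $\tau$, with $[t_j-\tau,t_j+\tau]\subset J$ and $n=\Theta(d^{-1/r})$. Define
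$$\theta_\beta(t)=\theta^\circ(t)-d\sum_{j=1}^n\beta_j\,\phi\Big(\frac{t-t_j}{\tau}\Big),\qquad\beta\in\{0,1\}^n.\tag{8}$$
For large $c_1$, the perturbation changes the $r$th derivative by at most $\eta$ and the first derivative by at most $v_0/2$. Hence $\theta_\beta\in\mathcal T$ and $\theta_\beta(J)=\theta^\circ(J)$. Moreover, $\theta_\beta(t_j)=\theta^\circ(t_j)-\beta_jd$ for $j\ge1$.

### C. Proof of Theorem 1

Step 1 (Upper bounds): For each corridor $I$ of Lemma 1, consider the continuous $y$ for which some $\theta\in\mathcal T$ satisfies $(\theta(t),y(t))\in\mathcal H_I(t)$ at all times. This set is convex, and it lies in $\mathcal Y_\varepsilon$ by (5). These sets cover $\mathcal Y_0$.

Step 2 (Lower bound for general $r$): Choose $J$ so that also $\kappa\ge\kappa_0>0$ on $\theta^\circ(J)$, and let $d=4\sqrt{\varepsilon/\kappa_0}$. By Lemma 2, no convex subset of $\mathcal Y_\varepsilon$ contains two of the outputs $p\circ\theta_\beta$. Therefore $\nu(\varepsilon)\ge2^n$ with $n=\Theta(\varepsilon^{-1/(2r)})$.

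Step 3 (Sharp lower bound for $r=1$): Fix a timing $\theta$ and $\gamma>0$, and take cells as in Lemma 1. Let $v_q=v_-+f_qw$ be the mean speed of $\theta$ on cell $q$. Now put $k_q=\sqrt{\kappa(\theta(t_{q-1}))}-2\gamma$.

On the arc covered during cell $q$ we have $k_q+\gamma\le\sqrt\kappa\le k_q+3\gamma$. Since $S$ is concave, Jensen's inequality gives
$$\frac TQ\sum_{k_q>0}k_qS(v_q)\ \ge\ \int_0^T\sqrt{\kappa(\theta)}\,S(\dot\theta)\,dt-3\gamma Tw\ln2.\tag{9}$$

In a cell with $k_q>0$, put $d_q=\sqrt{8\varepsilon}/k_q$ and $\tau_q=d_q/w$. The same arc is covered by spending time $f_qT/Q$ at speed $v_+$ and the rest at speed $v_-$. Cut both amounts of time into steps of length $\tau_q$. Run the full steps in any order, and then the two remainders in a fixed order. On the other cells keep $\theta$.

All resulting functions are timings. By Stirling's formula, $\sqrt{8\varepsilon}$ times the logarithm of their number tends to the left side of (9).

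Any two of them coincide until some step, and at the end of that step they differ by exactly $d_q$. There $\kappa d_q^2\ge8\varepsilon(1+\gamma/k_q)^2$. By Lemma 2 their outputs need different convex sets. Let $\gamma\to0$ and take the supremum over $\theta$. ∎

**Remark 1 (Product form).** Let $r=1$ and $v_->0$, and let $\chi$ solve $e^{-\chi v_-/w}+e^{-\chi v_+/w}=1$. This is Shannon's equation for a channel with two symbol lengths [17], and $\chi$ depends only on $v_+/v_-$. Gibbs' inequality gives $S(v)\le\chi v$, with equality at one speed $v^*$. Hence
$$\Gamma\le\chi\int_0^1\sqrt{\kappa(s)}\,ds,$$
with equality when $T=1/v^*$. The bound is a measure of timing freedom multiplied by a purely geometric quantity.

**Remark 2 (Integer variables).** Suppose a set between $\mathcal Y_0$ and $\mathcal Y_\varepsilon$ is described by convex constraints and $b$ integer variables. If the integer vectors of two outputs agree modulo 2, their midpoint is feasible [15]. Thus $2^b$ is at least the size of each separated family above.

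Conversely, $\lceil\log_2\nu(\varepsilon)\rceil$ binary variables suffice: attach distinct binary vectors to the convex pieces and take the convex hull. For $r=1$, the least number of integer variables is therefore asymptotic to $\Gamma/(\sqrt{8\varepsilon}\ln2)$.

## IV. Global Solution for Linear Plants

The corridors do not depend on the plant. Adding linear dynamics and convex constraints therefore gives one convex problem per corridor.

**Theorem 2 (Followability test).** *Under Assumptions 1 and 2, Problem 2 can be solved in time*
$$\exp\big(O(\varepsilon^{-1/(2r)})\big)\,N^{O(1)}.$$
*For $r=1$ and any fixed $\gamma>0$, the first factor can be replaced by $\exp((\Gamma+\gamma)/\sqrt{8\varepsilon})$. For a straight path it can be omitted.*

*Proof.* Fix a small rational $\gamma'>0$ and list the $(1-\gamma')\varepsilon$-thin corridors of Lemma 1. If $\varepsilon$ is too large for the lemma, use a fixed smaller tolerance. For a straight path use the single corridor $[0,1]$.

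The Appendix constructs, for each corridor, a linear program of size $N^{O(1)}$ with two properties:

a) It is feasible if a strictly admissible input produces $p\circ\theta$ for a timing $\theta$ in the corridor.

b) Each feasible point yields an admissible input with output in $\mathcal Y_\varepsilon$.

Solving all these programs solves Problem 2. ∎

The decomposition also applies to the optimal control problem solved at each sampling instant in [1]. There the cost
$$\int_0^TF(y-p(\theta),\theta,u,v)\,dt+E(x(T),z(T))\tag{10}$$
is minimized from a given $(x(0),z(0))$. The constraints are $0\le\theta\le1$, $\dot\theta\ge0$, $v\in[v_-,v_+]$, together with state, input and terminal constraints.

**Proposition 1 (Certified global optimization).** *Let the plant be (1), let $F$, $E$ and all constraint sets be convex, and let $\mathcal U$ be bounded. Let $F$ be $L_F$-Lipschitz in its first argument on a ball containing all differences between a reachable output and a point in the convex hull of the path. Then there are $\exp O(\varepsilon^{-1/(2r)})$ convex optimal control problems whose least value $\underline J$ satisfies*
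$$\underline J\le J^\star\le\underline J+L_FT\varepsilon,$$
*where $J^\star$ is the infimum of (10). Each of their feasible points is feasible for (10), and its cost changes by at most $L_FT\varepsilon$.*

*Proof.* For each corridor of Lemma 1 i), replace $p(\theta(t))$ by a new variable $\hat y(t)$ with $(\theta(t),\hat y(t))\in\mathcal H_I(t)$. The resulting problem is convex. Every feasible point of (10) appears in one of these problems with $\hat y=p\circ\theta$. The remaining claims follow from (5). ∎

## V. Lower Bounds for Arbitrary Algorithms

Theorem 1 limits methods based on convex decomposition. We now show that other methods cannot do essentially better. ETH [18] asserts that, for some $s_3>0$, 3-SAT with $n$ variables cannot be decided in time $2^{s_3n}n^{O(1)}$.

### A. A Plant That Remembers Its Output

Let $T'\ge T$ be at most polynomial in $1/\varepsilon$, and put $\lambda=\lceil T'\varepsilon^{-4}\rceil$. Consider the chain of first-order lags
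$$\dot x^0=-x^0+u,\qquad\dot x^k=\lambda(x^{k-1}-x^k)\quad(1\le k\le\lambda T'),\qquad y=x^0,\tag{11}$$
with $x^k\in\mathbb R^{n_y}$, $x(0)=0$ and $\|u\|_\infty\le\Lambda+2$.

This plant is square, controllable, asymptotically stable and minimum phase. Its free motion does not increase $\|x\|_\infty$. Every $y\in\mathcal Y_0$ is one of its outputs, with $u=\dot y+y$.

**Lemma 3 (Delayed outputs).** *All outputs of (11), extended by zero to negative times, are bounded and Lipschitz uniformly in $\varepsilon$. For $0\le a\le T'$,*
$$\|x^{\lfloor\lambda a\rfloor}(t)-y(t-a)\|=O(\varepsilon^2).$$

*Proof.* The first claim follows from the equation for $x^0$. The state $x^k$ is the convolution of $y$ with an Erlang density of mean $k/\lambda$ and variance $k/\lambda^2$. The error is therefore $O(\sqrt{T'/\lambda}+1/\lambda)$. ∎

Consider an affine inequality in boundedly many delayed outputs, with coefficients $O(1/\varepsilon)$. By Lemma 3 and rounding, it can be replaced by a rational inequality in $x$ whose left side differs by $o(1)$. Polynomially many such inequalities give an instance with $N$ polynomial in $1/\varepsilon$. We make this replacement without further comment.

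### B. Optimality of the Exponent

**Theorem 3 (Lower bound for every curved path).** *Let Assumptions 1 and 2 hold and let the path be curved. Then Problem 2 is NP-hard. Under ETH there is $c>0$ such that no algorithm solves it in time*
$$\exp\big(c\,\varepsilon^{-1/(2r)}\big)\,N^{O(1)}.$$
*For $r=1$ one can take $c=c_*\Gamma$, where $c_*>0$ depends neither on the path nor on the timing law.*

*Proof.* Step 1 (Binary choices): Suppose that for small $\varepsilon$ we have polynomially many times $t_j$ and pairs of path parameters $s_j^0,s_j^1$. Write $s_j$ for their midpoint and $d_j=s_j^1-s_j^0$. Assume that
$$\kappa(s_j)d_j^2\ge800\varepsilon,\qquad|d_j|=O(\sqrt\varepsilon).\tag{12}$$
Suppose also that some bit strings $\beta$ are *realized* by timings with $\theta(t_j)=s_j^{\beta_j}$. These timings are to be uniformly $o(1)$-close to a fixed piecewise polynomial timing $\theta^*$ with rational data. Steps 3 and 4 supply such families.

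Define the affine functions
$$\xi_j(y)=\frac2{d_j}\,p'(s_j)^\top(y-p(s_j)),\qquad\zeta_j(y)=\frac8{\kappa(s_j)^2d_j^2}\,p''(s_j)^\top(y-p(s_j)).$$
If $\|y-p(s_j+\sigma d_j/2)\|\le\varepsilon$ with $\sigma=O(1)$, then Taylor's formula and (12) give
$$\xi_j(y)=\sigma+o(1),\qquad|\zeta_j(y)-\sigma^2|\le0.01+o(1).\tag{13}$$
The term $0.01$ is absent when $y=p(s_j+\sigma d_j/2)$.

Let $\Phi$ be a conjunction of polynomially many clauses, each with at most six literals in the bits $\beta_j$. Take the plant (11) with $T'=T$ and no state constraints. Use the terminal constraint to impose:

- $\|y(t)-p(\theta^*(t))\|_\infty\le\rho_0/(8\sqrt{n_y})$ on a fixed time grid, fine enough to ensure $\|y-p(\theta^*)\|\le\rho_0/6$ at all times;
- $\|y(t_j)-p(s_j)\|_\infty/|d_j|\le1$ and $\zeta_j(y(t_j))\ge0.99$ for every $j$;
- $\sum\frac12\big(1\pm\xi_j(y(t_j))\big)\ge\frac12$ for every clause. The sum runs over its literals, with the minus sign for negated ones.

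Step 2 (Correctness): If a realized string satisfies $\Phi$, its exact motion has $\sigma=\pm1$ in (13). It then meets all the inequalities with slack bounded away from zero.

Conversely, take an admissible input whose output stays within $\varepsilon$ of $p\circ\vartheta$ for a timing $\vartheta$. By the first constraint and (7), $|\vartheta-\theta^*|\le2\rho_0/5$. So (6) applies at $t_j$, and the second constraint gives $\vartheta(t_j)=s_j+\sigma d_j/2$ with $\sigma=O(1)$.

By (13), $\sigma^2\ge0.98-o(1)$, and hence $|\xi_j(y(t_j))|\ge0.98$. Set $\beta_j=1$ exactly when $\xi_j(y(t_j))>0$. A false literal contributes at most $0.01$ to its sum, so every clause has a true literal. Thus $\Phi$ is satisfiable.

Step 3 (General order): Use the family (8), with $\kappa\ge\kappa_0>0$ on $\theta^\circ(J)$. Take $d$ rational, of order $\sqrt\varepsilon$, with $\kappa_0d^2\ge800\varepsilon$. All strings of length $n=\Theta(\varepsilon^{-1/(2r)})$ are realized.

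Given a 3-SAT formula with $n$ variables, choose $\varepsilon$ of order $n^{-2r}$. Steps 1 and 2 are then a polynomial reduction to Problem 2. For small $c$, the stated running time would contradict ETH.

Step 4 (The constant for $r=1$): By (9), there is a piecewise linear timing $\theta^*$ with rational slopes $v_q=v_-+f_qw$, and there are numbers $k_q$, such that $\sqrt\kappa\ge k_q$ on the arc of cell $q$ and
$$\frac TQ\sum_{k_q>0}k_qS(v_q)\ge\Gamma/2.$$
Consider a cell with $k_q>0$ and $0<f_q<1$. Put $f=\min(f_q,1-f_q)$ and $b=\lfloor\log_2(1/f)\rfloor\ge1$. Choose a rational $d$ with $\sqrt{800\varepsilon}\le k_qd\le30\sqrt\varepsilon$, and let $\tau=d/w$.

Fill the cell with blocks of duration $\tau/f$. In each block, one of the first $2^b$ steps of length $\tau$ is *exceptional*. If $f_q\le\frac12$, this step has speed $v_+$ and the rest of the block has speed $v_-$. Otherwise the two speeds are exchanged. Each block has mean speed $v_q$. Outside the blocks, follow $\theta^*$.

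Let $\beta_i$ record whether the exceptional step has occurred by the end of step $i$. The two possible positions at that time differ by $d$, so (12) holds. Treat $\beta_0=0$ and $\beta_{2^b}=1$ as constants. Any assignment of the other bits has an index $i$ with $(\beta_{i-1},\beta_i)=(0,1)$. For a realized string this index is unique and marks the exceptional step.

Let this index encode $b$ Boolean variables. A 3-SAT clause involves at most three blocks. Exclude each combination of indices that falsifies it by the clause $\bigvee(\beta_{i-1}\vee\neg\beta_i)$, taken over those blocks. Each new clause has at most six literals. If the original formula is satisfiable, a realized string satisfies the new one. If any string satisfies the new one, the original is satisfiable.

Finally, $H(f)\le f\ln(1/f)+f\le3fb$. The number of encoded variables is therefore at least
$$\frac TQ\sum_{k_q>0}\frac{k_qS(v_q)}{90\sqrt\varepsilon}-O(1)\ \ge\ \frac{\Gamma}{200\sqrt\varepsilon}$$
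for small $\varepsilon$. Any positive $c_*<s_3\ln2/200$ will do. ∎

### C. Hardness Without a Terminal Constraint

The preceding reduction places the difficulty in the terminal constraint. The next result shows that it also arises without one, even when the path can certainly be followed slowly.

**Theorem 4 (Hardness from rest).** *In Theorem 3, assume in addition that $p$ is injective, and fix an integer $\alpha\ge0$. NP-hardness and the ETH bound, with some $c>0$, hold for instances with the following properties:*

*i) The plant is (11), it starts at rest, and there is no terminal constraint.*

*ii) Every point of the path is the output of an equilibrium in the interior of the constraints.*

*iii) Either a strictly admissible input has its output in $\mathcal Y_0$, or no motion satisfying the constraints traverses the path with error at most $\varepsilon$ in time at most $\varepsilon^{-\alpha}T$. The second alternative covers all continuous nondecreasing timings, whether or not they obey (3).*

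*Proof.* Step 1 (An exposed arc): The path is not contained in the segment joining its endpoints. So there is a unit vector $e$ with $\max_s e^\top p(s)>\max\{e^\top p(0),e^\top p(1)\}$. For large $R$, a point of the path farthest from $-Re$ is $p(s_*)$ with $0<s_*<1$.

Write $p(s_*)+Re=R_*\mathbf n_*$ with $\|\mathbf n_*\|=1$. Then, for all $\theta\in[0,1]$,
$$\mathbf n_*^\top(p(s_*)-p(\theta))\ge\frac{\|p(\theta)-p(s_*)\|^2}{2R_*}.$$
Hence $\mathbf n_*\perp p'(s_*)$ and $\mathbf n_*^\top p''(s_*)<0$. By injectivity, the left side is positive for $\theta\ne s_*$.

Fix a rational vector close to $\mathbf n_*$, and let $\mathbf n(s)$ be its normalized projection onto $p'(s)^\perp$. Apply Taylor's formula for $\theta$ near $s_*$ and compactness for the other $\theta$. This gives $c_2>0$ and an interval of values $s$ around $s_*$ on which
$$\mathbf n(s)^\top(p(s)-p(\theta))\ge c_2(\theta-s)^2\qquad(0\le\theta\le1).\tag{14}$$

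Step 2 (Passage times as bits): Choose $J$ in (8) so that $\theta^\circ(J)$ lies in this interval. Put $\rho=\sqrt{10\varepsilon/c_2}$, take a rational $\omega\in[2\rho/v_0,3\rho/v_0]$, and let $d=6\Lambda\omega$. With $c_1$ large we have $\tau\ge2\omega$.

For $0\le j\le n$ put $s_j=\theta^\circ(t_j)$ and
$$\ell_j(y)=1+\frac{\mathbf n(s_j)^\top(y-p(s_j))}{10\varepsilon}.$$
By (14), $\ell_j(p(\theta))\le1$ for all $\theta$, and $\ell_j(p(\theta))\le0$ when $|\theta-s_j|\ge\rho$. Also, $\ell_j(y)\ge0.9$ when $\|y-p(s_j)\|\le\varepsilon$.

The timing $\theta_\beta$ passes $s_0$ at $t_0$. It passes $s_j$ at $t_j$ if $\beta_j=0$, and between $t_j+6\omega$ and $t_j+\tau/2$ if $\beta_j=1$. Its speed on $J$ is at least $v_0/2$. So, along this motion, $\ell_j$ is positive only within time $\omega$ of the passage.

Say that a time offset $a$ *assigns* the value 0 to variable $j$ if $a\le t_j-t_0+3\omega$, and the value 1 otherwise. Along $\theta_\beta$, any offset from a time with $\ell_0>0$ to a time with $\ell_j>0$ assigns $\beta_j$.

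Step 3 (State constraints): Let $T'=\varepsilon^{-\alpha}T$. Consider a clause of a 3-SAT formula, with literals in the variables $i\le j\le k$. Consider also all multiples $0\le a_i\le a_j\le a_k\le T'$ of $\varepsilon^2$ whose assigned values falsify the three literals. For each such choice impose, at all times,
$$\ell_0(y(t-a_k))+\ell_i(y(t-a_k+a_i))+\ell_j(y(t-a_k+a_j))+\ell_k(y(t))\le3.3.\tag{15}$$
There are polynomially many of these constraints.

At the equilibrium where $u$ and all blocks of $x$ equal $p(\theta)$, the functions $\ell_0$ and $\ell_k$ are not both positive, because $s_k-s_0\ge v_0\tau\ge4\rho$. The sum is then at most 3, which proves ii).

Step 4 (Correctness): Suppose $\beta$ satisfies the formula. By Step 2, the four terms of (15) are never all positive along $p\circ\theta_\beta$. Their sum is at most 3, so this motion is strictly admissible.

Conversely, suppose a motion satisfies the constraints and traverses the path within time $T'$, with error at most $\varepsilon$. Let its timing pass $s_j$ at time $t_j'$. Round each $t_j'-t_0'$ down to a multiple $a_j$ of $\varepsilon^2$.

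If the values assigned by these offsets falsified a clause, the corresponding sum (15) at $t=t_k'$ would be at least $3.6-o(1)$. Hence they satisfy the formula. Since $n=\Theta(\varepsilon^{-1/(2r)})$, the conclusions follow as in Theorem 3. ∎

**Remark 3 (Minimum time).** In these instances the path can be followed exactly with the slowed timing $\theta^\circ(t/\mu)$ for large $\mu$. Indeed, the state then stays arbitrarily close to the equilibria in ii). Nevertheless, by iii), it is NP-hard to approximate the shortest traversal time within a factor $\varepsilon^{-\alpha}$.

## VI. Example: A Circular Path

Consider one turn of a circle of radius $R$, with $R$ and $\varepsilon$ in physical units. Let $r=1$ and let the speed deviate from its mean by at most a fraction $\delta\in(0,1]$, so that $v_\pm=(1\pm\delta)/T$.

The curvature is constant. By Jensen's inequality, the supremum in (4) is attained at constant speed. Theorem 1 gives
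$$\log_2\nu(\varepsilon)\sim\pi\delta\sqrt{2R/\varepsilon}.$$
A single cell, starting from $a(0)=0$, suffices in Step 3 of Lemma 1. This yields a bound valid for every tolerance:
$$\nu(\varepsilon)\le2^{\lceil\pi\delta\sqrt{2R/\varepsilon}\,\rceil}.$$

Take $R=100$ mm and $\varepsilon=0.1$ mm. With a speed band of $\pm5\%$, at most 256 convex problems are needed, whatever the order of the linear plant. If the speed may range from zero to twice its mean, the leading term of $\log_2\nu$ rises from about 7 to about 140.

## VII. Conclusions

For linear plants and a strictly feasible timing law of order $r$, following a curved path to tolerance $\varepsilon$ reduces to $\exp\Theta(\varepsilon^{-1/(2r)})$ convex problems. No plant-independent convex decomposition is smaller. For efficiently computable paths and under ETH, no algorithm improves the order of the exponent. The length of the integrator chain in [1] thus governs the worst-case cost of deciding followability.

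The hard instances have order polynomial in $1/\varepsilon$ and many constraints, so they do not exclude faster methods for a fixed plant. We have not determined the constant in Theorem 1 for $r\ge2$, nor analyzed the closed loop under $\varepsilon$-optimal inputs.

## Appendix: The Linear Programs of Theorem 2

Enlarging $N$ only strengthens a negative answer, so we may assume that $N$ exceeds any given constant. Put $M=N^8$ and $h=T/M$.

### A. Timings

Consider sequences $(g_k)$ satisfying
$$g_k=0\ \ (k\le0),\qquad g_k=1\ \ (k\ge M-r+1),$$
$$\nabla g_k\ge0,\qquad v_-h^r\le\nabla^rg_k\le v_+h^r\quad(1\le k\le M).\tag{16}$$
Interpolate the points $(kh,g_k)$ linearly, and apply the moving average over $[t-h,t]$ a total of $r-1$ times.

The result $\theta^g$ is nondecreasing and of class $C^{r-1}$. It equals 0 for $t\le0$ and 1 for $t\ge T$. Its $r$th derivative on $((k-1)h,kh)$ is $\nabla^rg_k/h^r$. Hence $\theta^g\in\mathcal T$. Summing (16) repeatedly gives $\nabla g_k=O(h)$, so $\theta^g(t)=g_k+O(h)$ for $|t-kh|\le h$.

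Conversely, let $\theta\in\mathcal T$. Extend $\theta_\mu=(1-\mu)\theta+\mu\theta^\circ$ by constants, and put $g_k=\theta_\mu(kh')$ with $h'=T/(M-r+1)$. For $1\le k\le M$, the quotient $\nabla^rg_k/(h')^r$ is an average of $\theta_\mu^{(r)}$. By Assumption 1 it lies in $[v_-+\mu\eta,v_+-\mu\eta]$.

Since $(h'/h)^r=1+O(h)$, some $\mu=O(h)$ ensures (16). Moreover, $g_k=\theta(kh)+O(h)$.

### B. Inputs

Every input with values in $\mathcal U$ gives $\|x\|=O(N^3)$ and $\|\dot x\|=O(N^4)$.

Replace $u$ by its means $u_k\in\mathcal U$ over the $M$ steps, and let $W$ be the primitive of the difference. Then $\|W\|\le2Nh$. Integration by parts shows that the state changes by
$$BW(t)+\int_0^tAe^{A(t-s)}BW(s)\,ds=O(N^4h).$$
Outputs and constraint values thus change by $O(N^{-3})$. They vary by the same order within one step.

### C. The Program

Let $\hat x_k$ be the state at $kh$ under the piecewise constant input $(u_1,\dots,u_M)$. It is affine in these variables. Round its coefficients so that the error is at most $h$. This takes polynomial time, because $\|A\|\le N$.

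Given a corridor $I$, impose (16), $u_k\in\mathcal U$, and the following conditions for $0\le k\le M$:

- The point $\hat x_k$ satisfies the inequalities of $\mathcal X$, and $\hat x_M$ those of $\mathcal E$, with slack $1/(2N)$.
- The point $(g_k,C\hat x_k)$ is within $N^{-2}$, in the maximum norm, of a convex combination of points $(s,\hat p(s))$. Here $s$ runs over a rational $h$-net of $I(kh)$, and $\hat p(s)$ is a rational approximation of $p(s)$ with error at most $h$.

With the convex weights as additional variables, this is a linear program of size $N^{O(1)}$.

For property a), sample the timing as in Part A and average the input as in Part B. All errors are $O(N^{-3})$, so the program is feasible.

For property b), take a feasible point and apply its piecewise constant input. The slack absorbs the errors of Part B, so this input is admissible. The corridor is $(1-\gamma')\varepsilon$-thin and $\varepsilon\ge1/N$. By (5), for large $N$,
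$$\|y(t)-p(\theta^g(t))\|\le(1-\gamma')\varepsilon+O(N^{-2})\le\varepsilon\qquad(0\le t\le T).\qquad∎$$
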